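# Adversarial examples that forget their class: an optimality property of the hinge Kantorovich-Rubinstein classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Attacks on 1-Lipschitz classifiers trained with the hinge Kantorovich-Rubinstein (hinge-KR) loss have been observed to produce inputs that lie between two classes. We ask how often the best possible observer, shown only a minimal adversarial example, can tell which class it came from. We prove that, among all classifiers with a prescribed margin, the hard-margin hinge-KR classifier makes this probability the smallest. This holds for every compactly supported distribution, every norm and any number of classes, and it extends to the soft loss as an oracle inequality. For two classes, the optimal probability is the total mass of an optimal plan with relaxed marginals. We also bound the posterior of the class sharply, and we show that cross-entropy can reveal the class almost always on data where hinge-KR reveals nothing. Against Lipschitz observers, the binary guarantees pass to approximate minimizers.

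## 1 Introduction

An adversarial example [1] is troubling because its original class remains evident: the prediction has changed, yet anyone can still supply the right label. Attacks on robust models often look different and alter the content of the image [2]. Serrurier et al. [3] reported a striking case. They trained 1-Lipschitz networks with a hinge regularized Kantorovich-Rubinstein loss, and found that moving a face to the decision boundary partly draws or partly erases its eyeglasses. This raises two questions. Is the original class really lost in such an image? Could another classifier hide it better?

Three lines of work come close to these questions. The first studies gradients. Srinivas et al. [4] relate their perceptual alignment to robustness off the data manifold. For hinge-KR, Serrurier et al. [5] show that the gradient follows the transport plan, and identify $x-f(x)\nabla f(x)$ with the nearest adversarial example when the classifier separates the classes. These results describe the direction of an attack, but they do not measure the information that it leaves.

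The second line studies margins. For linear classifiers, Tanay and Griffin [6] compare the mirror image of one class mean with the other mean, and single out the nearest centroid rule. Wu and Yu [7] exhibit a trade-off between minimum and average margin, and Béthune et al. [8] interpret the Kantorovich-Rubinstein term as a mean certified radius.

The third line looks for attacks that confuse every classifier. For a fixed budget, the best such attack comes from optimal transport [9, 10] or from a minimax game [11]. The choice of a good source model for transferring attacks has been studied experimentally [12, 13].

In this paper we define the *recovery rate* of a classifier as the Bayes accuracy for guessing the label from its minimal adversarial examples. Our main result is that the classifier maximizing the average margin, under a lower bound on the minimum margin, has the smallest recovery rate among all classifiers obeying that bound. The recovery rate is a discontinuous function of the decision boundary, yet the convex hinge-KR problem minimizes it exactly. To our knowledge, no optimality result of this kind was known for any classifier.

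Some ingredients are classical. Closure of pairwise constraints under majority operations is a standard tool in constraint satisfaction [14]. The case $\lambda=0$ of Theorem 4 is essentially the mass balance along transport rays [15, 16]. The main theorem is similar in spirit to the taut string [17], which minimizes length in a tube and thereby also minimizes the number of modes of its derivative.

Section 2 introduces the recovery rate and gives its geometric meaning. Section 3 states the optimality theorem, computes the optimal value and examines other losses. Section 4 treats approximate minimizers and multi-class problems. All proofs are in the appendix.

## 2 Minimal attacks and recovery rate

We equip $\mathbb R^d$ with any norm $|\cdot|$. The pair $(X,Y)$ has law $P$ with compact support $S\subset\mathbb R^d\times\mathcal Y$, and each label has positive probability. Until Section 4.2, $\mathcal Y=\{-1,1\}$. We write $\mu_\pm=P(X\in\cdot\,,Y=\pm1)$, with supports $S_\pm$. The problem is *balanced* if both measures have mass $1/2$.

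A *classifier* is a map $h:\mathbb R^d\to\mathcal Y\cup\{0\}$, where $0$ means abstention. Maps identically equal to one label are excluded whenever we speak of minimal attacks. The robustness radius and the set of minimal adversarial examples are
$$r_h(x,y)=\operatorname{dist}(x,\{h\ne y\}),\qquad N_h(x,y)=\{p:\ r_h(p,y)=0,\ |p-x|=r_h(x,y)\}.$$
We set $\operatorname{err}(h)=P(r_h=0)$. We call $h$ *error-free* if $\operatorname{err}(h)=0$, and we say that it *has margin $m$* if $r_h\ge m$ on $S$.

A *minimal attack* is a random point $A$, coupled with $(X,Y)$, such that $A\in N_h(X,Y)$ almost surely. An *observer* is a Borel map $\varphi$ from $\mathbb R^d$ to the probability vectors on $\mathcal Y$. The **recovery rate** of $h$ is
$$\operatorname{Rec}(h)=\inf_A\ \sup_\varphi\ \mathbb E\,\varphi_Y(A).\tag{1}$$
The infimum is attained, and it only serves to break ties. If the norm is Euclidean and $X$ has a density, then $A$ is almost surely unique.

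The observer may know $P$ and $h$. In a balanced problem, $\operatorname{Rec}(h)=1/2$ means that the adversarial example is independent of the label, and $\operatorname{Rec}(h)=1$ means that it determines the label. Since an observer is just another classifier, $1-\operatorname{Rec}(h)$ is also the fooling rate that minimal attacks on $h$ can guarantee against every target model.

**Theorem 1 (Geometric meaning).** *If $h$ is error-free, then*
$$\operatorname{Rec}(h)=\sup_g P(r_g>r_h),$$
*where $g$ ranges over all classifiers.*

The recovery rate is thus the largest share of the data whose robustness can be strictly improved at once.

A large margin does not make this share small. On the line, take $0<a<b$ and $0<\theta<1/2$. Give the positive class mass $(1-\theta)/2$ at $-b$ and mass $\theta/2$ at $2b+a$, and let the negative class be its mirror image. The nearest neighbor rule has the largest possible margin. Its attack sends each heavy atom and the adjacent light atom to their midpoint, so its recovery rate is $1-\theta$. Now place the boundary at $\{-2b,0,2b\}$. Each heavy atom has two nearest boundary points, and splitting its mass suitably makes $A$ independent of $Y$.

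## 3 Adversarial examples of the hinge-KR classifier

### 3.1 Optimality and transportation problem

For $m>0$, $\lambda\in[0,\infty]$ and $f\in\mathrm{Lip}_1(\mathbb R^d)$, let $u_f(x,y)=yf(x)$, $h_f=\operatorname{sign}f$ and
$$\mathcal L_{\lambda,m}(f)=\mathbb E\big[-u_f+\lambda(m-u_f)_+\big].\tag{2}$$
This is the hinge-KR loss in the form used in [8]. For balanced classes and $m=1$, it is half the loss of [3] with parameter $2\lambda$. We use the convention $\infty\cdot0=0$, so that $\lambda=\infty$ imposes the constraint $u_f\ge m$. A *minimizer* is a function of finite and minimal loss in $\mathrm{Lip}_1(\mathbb R^d)$.

**Theorem 2 (Optimality).** *Let $f$ minimize $\mathcal L_{\lambda,m}$. For every classifier $h$,*
$$\operatorname{Rec}(h_f)\le\operatorname{Rec}(h)+\operatorname{err}(h_f)+(1+\lambda)\,P\big(r_h=0\ \text{ or }\ r_h<\min(m,u_f)\big).\tag{3}$$

The last probability is at most $P(r_h<m)$. Hence an error-free minimizer hides the class at least as well as every classifier with margin $m$. For $\lambda=\infty$ this solves an extremal problem exactly.

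**Corollary 1.** *Suppose that the supports of distinct classes are at distance at least $2m$. Then $\mathcal L_{\infty,m}$ has minimizers, and their classifiers maximize $\mathbb E\,r_h$ among the classifiers with margin $m$. Every such maximizer has the smallest recovery rate among the classifiers with margin $m$.*

The idea of the proof is that a majority vote of three classifiers has at least the median of their three radii. We combine in this way the optimal classifier, a competitor, and a small deformation of the optimal boundary guided by an observer. The result keeps the margin, so its mean radius cannot exceed the optimal one. This inequality turns any observer of the optimal classifier into an equally successful observer of the competitor.

We now compute the optimal value. Let $\operatorname{Rec}^*(m)$ be the least recovery rate, and $V(m)$ the largest mean radius, among the classifiers with margin $m$. Let $\Pi$ be the set of finite positive measures on $S_+\times S_-$ whose marginals dominate $\mu_+$ and $\mu_-$. We write $\|\pi\|$ for the total mass of $\pi$.

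**Theorem 3 (Optimal value).** *Suppose that $\operatorname{dist}(S_+,S_-)\ge2m$. Then*
$$V(m)=m+\min_{\pi\in\Pi}\int\big(|x-z|-2m\big)\,d\pi(x,z).\tag{4}$$
*Moreover, with $V'_-$ the left derivative,*
$$\operatorname{Rec}^*(m)=\frac{1-V'_-(m)}2=\min\big\{\|\pi\|:\ \pi\text{ is optimal in (4)}\big\}.\tag{5}$$

Problem (4) is the hard-margin counterpart of the relaxed transport problem in [3, Theorem 2]. The new statement is (5). In a balanced problem an ordinary plan has mass $1/2$, so the mass that the hinge adds to the plan is exactly the unavoidable advantage of the observer. In particular, $\operatorname{Rec}^*(m)=1/2$ if and only if some Kantorovich potential $f$ satisfies $u_f\ge m$ on $S$. On a finite data set, (4) is a fractional edge cover problem, and $\operatorname{Rec}^*(m)$ can be computed by linear programming.

### 3.2 Pointwise bounds and the role of the loss

For finite $\lambda$, the label remains uncertain for almost every individual attack. The first statement below requires no separation of the classes.

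**Theorem 4 (Posterior bound).** *Let $\lambda<\infty$ and let $f$ minimize $\mathcal L_{\lambda,m}$.*

1. *If the norm is Euclidean and $X$ has a density, the one-step attack $T(x)=x-f(x)\nabla f(x)$ satisfies*
$$\frac1{2+\lambda}\le P\big(Y=1\mid T(X)\big)\le\frac{1+\lambda}{2+\lambda}\quad\text{almost surely.}\tag{6}$$
2. *If $h_f$ is error-free, then for any norm and any $P$, some minimal attack satisfies (6) in place of $T(X)$. In the setting of part 1, this attack is $T(X)$.*
3. *For every $\lambda$, both bounds are attained by an error-free minimizer of a balanced problem on the line.*

Under part 2, the attack therefore fools every classifier with probability at least $1/(2+\lambda)$. This bound is informative for small $\lambda$, whereas Theorem 2 remains informative as $\lambda\to\infty$.

Absence of errors has to be assumed. Proposition 2 of [3] asserts it for separated classes and all $\lambda$, but Theorem 4 shows that a condition on $\lambda$ is needed.

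**Proposition 1 (Separated classes).** *For every finite $\lambda$, there is a balanced problem with $\operatorname{dist}(S_+,S_-)>2m$ in which no minimizer of $\mathcal L_{\lambda,m}$ is error-free. For a fixed balanced problem with $\operatorname{dist}(S_+,S_-)\ge2m$, all minimizers are error-free once $\lambda$ is large enough.*

The next proposition shows that optimality depends on the loss being linear beyond the margin.

**Proposition 2 (Other losses).** *Let $\ell:\mathbb R\to\mathbb R$ be convex, strictly decreasing, and differentiable at two points $a<b$ of $[m,\infty)$. Let $\theta\in(0,1/2)$ satisfy*
$$\theta\,|\ell'(a)|>(1-\theta)\,|\ell'(b)|.\tag{7}$$
*Then there is a balanced problem on the line, with a density, in which:*

1. *for all $\lambda\in(0,\infty]$, every minimizer of $\mathcal L_{\lambda,m}$ has margin $m$ and recovery rate $1/2$;*
2. *every error-free minimizer of $\mathbb E\,\ell(u_f)$ has recovery rate at least $1-\theta$.*

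*For the cross-entropy $\ell(t)=\log(1+e^{-\tau t})$, with any $\tau>0$ and any $\theta\in(0,1/2)$, the problem can be chosen so that, in addition, all its minimizers have margin $m$.*

Condition (7) holds for some $a,b,\theta$ as soon as $\ell$ is not affine on $[m,\infty)$. For cross-entropy, we obtain two classifiers that are both certified at radius $m$ on all the data. One reveals the class almost always, and the other reveals nothing.

## 4 Networks and multi-class problems

### 4.1 Approximate minimizers

A trained network minimizes (2) only approximately, and an unrestricted observer can exploit this. Suppose that a straight boundary between two parallel strips in the plane is replaced by a very fine sawtooth. The loss hardly changes, but one class is now sent to the peaks and the other to the troughs. We therefore consider observers of finite resolution.

**Proposition 3 (Stability).** *Let the norm be Euclidean, $|X|\le B$ and $\lambda<\infty$. Suppose that $\mu_+$ and $\mu_-$ have densities of bounded variation on $\mathbb R^d$, whose total variations sum to $J$. Let $f$ be a minimizer, let $g\in\mathrm{Lip}_1$ satisfy $\mathcal L_{\lambda,m}(g)\le\mathcal L_{\lambda,m}(f)+\varepsilon$, and let $A$ be the minimal attack on $h_g$. If $\varphi_1$ is $K$-Lipschitz, then*
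$$\mathbb E\,\varphi_Y(A)\le R+\operatorname{err}(h_g)+9KB\sqrt{J\varepsilon},\qquad R=\frac{1+\lambda}{2+\lambda}.$$
*If $h_f$ is error-free, the same bound holds with $R=\operatorname{Rec}(h_f)$.*

Any observer who sees $A$ through Gaussian noise of covariance $\sigma^2I$ is covered, with $K=0.4/\sigma$. An attack that misses $A$ by an average distance $\delta$ adds at most $K\delta$ to the bound.

### 4.2 Multi-class hinge-KR classifier

Let $\mathcal Y$ have $q\ge2$ elements, and let $f=(f_k)_{k\in\mathcal Y}$ have 1-Lipschitz coordinates. We use the certificate of [3],
$$u_f(x,y)=\tfrac12\Big(f_y(x)-\max_{k\ne y}f_k(x)\Big),$$
and we let $h_f$ be the argmax rule, with abstention on ties. The loss is again (2). It is applied to the certificate itself, so it differs from the one-vs-all sum of [3]. The scores $(f,-f)$ give back the binary case.

**Theorem 5 (Any number of classes).** *Theorem 2 and Corollary 1 hold for every $q$. For $\lambda<\infty$, every minimizer also satisfies*
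$$\operatorname{Rec}(h_f)\le\frac{1+\lambda}{2+\lambda}+\operatorname{err}(h_f).$$

## 5 Conclusion and future works

The in-between appearance of hinge-KR adversarial examples has an exact counterpart. At a given margin, no classifier has minimal adversarial examples whose class is harder to recover. For two classes, what can still be recovered is measured by the mass of the relaxed transport plan.

These results concern the loss over all Lipschitz functions, and they do not say how closely a given architecture approaches its minimum. The recovery rate also measures ambiguity, which does not imply realism. It would be useful to evaluate (5) on image data, and to decide whether the one-vs-all loss satisfies an approximate form of Theorem 5.

## References

[1] C. Szegedy et al. Intriguing properties of neural networks. ICLR, 2014.

[2] D. Tsipras, S. Santurkar, L. Engstrom, A. Turner, A. Madry. Robustness may be at odds with accuracy. ICLR, 2019.

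[3] M. Serrurier, F. Mamalet, A. González-Sanz, T. Boissin, J.-M. Loubes, E. del Barrio. Achieving robustness in classification using optimal transport with hinge regularization. arXiv:2006.06520.

[4] S. Srinivas, S. Bordt, H. Lakkaraju. Which models have perceptually-aligned gradients? An explanation via off-manifold robustness. NeurIPS, 2023.

[5] M. Serrurier, F. Mamalet, T. Fel, L. Béthune, T. Boissin. On the explainable properties of 1-Lipschitz neural networks: an optimal transport perspective. NeurIPS, 2023.

[6] T. Tanay, L. Griffin. A boundary tilting perspective on the phenomenon of adversarial examples. arXiv:1608.07690.

[7] K. Wu, Y. Yu. Understanding adversarial robustness: the trade-off between minimum and average margin. arXiv:1907.11780.

[8] L. Béthune, T. Boissin, M. Serrurier, F. Mamalet, C. Friedrich, A. González-Sanz. Pay attention to your loss: understanding misconceptions about 1-Lipschitz neural networks. NeurIPS, 2022.

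[9] A. N. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS, 2019.

[10] M. S. Pydi, V. Jog. Adversarial risk via optimal transport and optimal couplings. ICML, 2020.

[11] A. J. Bose et al. Adversarial example games. NeurIPS, 2020.

[12] J. Springer, M. Mitchell, G. Kenyon. A little robustness goes a long way: leveraging robust features for targeted transfer attacks. NeurIPS, 2021.

[13] Y. Qin, Y. Xiong et al. Training meta-surrogate model for transferable adversarial attack. arXiv:2109.01983.

[14] P. Jeavons, D. Cohen, M. Cooper. Constraints, consistency and closure. Artificial Intelligence 101, 1998.

[15] L. C. Evans, W. Gangbo. Differential equations methods for the Monge-Kantorovich mass transfer problem. Mem. Amer. Math. Soc. 137, 1999.

[16] L. Caffarelli, M. Feldman, R. McCann. Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs. J. Amer. Math. Soc. 15, 2002.

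[17] P. L. Davies, A. Kovac. Local extremes, runs, strings and multiresolution. Ann. Statist. 29, 2001.

[18] K. Fan. Minimax theorems. Proc. Natl. Acad. Sci. USA 39, 1953.

[19] C. Villani. Optimal Transport: Old and New. Springer, 2009.

[20] D. Luenberger. Optimization by Vector Space Methods. Wiley, 1969.

[21] G. Carlier, A. Delalande, Q. Mérigot. Quantitative stability of the pushforward operation by an optimal transport map. arXiv preprint, 2024.

## Appendix A. Proofs

We use two standard results throughout.

- **Minimax theorem** [18]. Let $F(a,b)$ be affine in each variable on a product of convex sets. If the first set is compact Hausdorff and $F$ is continuous in $a$, then $\min_a\sup_bF=\sup_b\min_aF$.
- **Kantorovich-Rubinstein duality** [19]. For compactly supported positive measures $\nu_\pm$ of equal mass, $\sup_{g\in\mathrm{Lip}_1}\int g\,d(\nu_+-\nu_-)$ equals the minimum of $\int|x-z|\,d\pi$ over their couplings.

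### A.1 Preliminary lemmas

In this subsection $q$ is arbitrary. For a continuous observer $\varphi$, set
$$c^h_\varphi(x,y)=\min_{p\in N_h(x,y)}\varphi_y(p).$$

**Lemma 1.** *The infimum in (1) is attained, and $\operatorname{Rec}(h)=\sup\mathbb E\,c^h_\varphi$, where the supremum is over continuous observers.*

*Proof.* The set $\{(x,y,p):(x,y)\in S,\ p\in N_h(x,y)\}$ is compact, because $r_h$ is continuous. The possible laws of $(X,Y,A)$ therefore form a convex, weakly compact set. For a fixed law, Lusin's theorem allows us to restrict the supremum in (1) to continuous observers. We then exchange the infimum and the supremum by the minimax theorem. For fixed $\varphi$, a measurable selection of minimizers of $\varphi_y$ on $N_h(x,y)$ shows that the infimum over attacks is $\mathbb E\,c_\varphi^h$. ∎

Call a continuous function $\rho:S\to\mathbb R$ *admissible* if
$$\rho(x,y)+\rho(x',y')\le|x-x'|\quad\text{whenever }y\ne y'.\tag{8}$$
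Define the signed radius $s_h(x,k)=r_h(x,k)-\sum_{l\ne k}r_h(x,l)$. At each $x$, at most one of the numbers $r_h(x,k)$ is positive, so $r_h=(s_h)_+$.

**Lemma 2.**

1. *Each $s_h(\cdot,k)$ is 1-Lipschitz, and $s_h(x,k)+s_h(x,l)\le0$ for $k\ne l$. Hence $s_h$ is admissible.*
2. *Each $u_f$ is admissible, and $u_f\le r_{h_f}$. Every admissible function is bounded above on $S$ by some $u_f$.*
3. *Averages of admissible functions, and pointwise medians of three of them, are admissible. If $u$ and $\rho$ are admissible and $t>0$, so is $\operatorname{med}(u-t,\rho,u+t)$.*

*Proof.* (1) Suppose that $r_h(x,j)>0$ and $r_h(x',j')>0$ with $j\ne j'$. The corresponding open balls are disjoint, so
$$r_h(x,j)+r_h(x',j')\le|x-x'|.\tag{9}$$
This gives the Lipschitz bound for such a pair of points. For any other pair, $s_h(\cdot,k)$ agrees at both points with a single 1-Lipschitz function $\pm r_h(\cdot,j)$. The inequality $s_h(x,k)+s_h(x,l)\le0$ follows from the definition.

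(2) For $y\ne y'$,
$$2u_f(x,y)+2u_f(x',y')\le f_y(x)-f_{y'}(x)+f_{y'}(x')-f_y(x')\le2|x-x'|.$$
The function $u_f(\cdot,y)$ is 1-Lipschitz, and $h_f=y$ wherever it is positive. Hence $u_f\le r_{h_f}$. Given an admissible $\rho$, put
$$f_k(p)=\max_{x:(x,k)\in S}\big(\rho(x,k)-|p-x|\big).$$
By (8), $f_k+f_l\le0$ for $k\ne l$. Thus $u_f(x,y)\ge f_y(x)\ge\rho(x,y)$ on $S$.

(3) The claim for averages is clear. Fix two examples with different labels. At each of them, the median is at most two of the three functions. One function therefore bounds it at both examples, and (8) follows. For the last claim, if the value is $u-t$ at one example, we bound it by $u+t$ at the other. Otherwise it is at most $\rho$ at both. ∎

Our losses are strictly decreasing wherever they are finite. By part 2, if $f$ is a minimizer, then $u_f$ minimizes the expected loss over all admissible functions. Comparing with $s_{h_f}$ and using continuity, we obtain
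$$r_{h_f}=u_f\ \text{ on }S\qquad\text{for every error-free minimizer }f.\tag{10}$$

**Lemma 3 (Deformation guided by an observer).** *Let $h$ be a classifier and $\varphi$ a continuous observer. There are classifiers $h_t$, $0<t\le1$, such that*
$$\liminf_{t\to0}\frac{r_{h_t}-r_h}{t}\ge2c^h_\varphi-1\quad\text{on }S\cap\{r_h>0\}.$$

*Proof.* Set $h_t(p)=k$ if
$$s_h(p,k)+t\big(2\varphi_k(p)-1\big)>0,\tag{11}$$
and $h_t(p)=0$ if no class satisfies (11). Two classes cannot both satisfy it, because their left sides have a nonpositive sum. To exclude constant maps, we also let $h_t$ abstain outside a bounded set containing all the closed balls $\bar B(x,r_h(x,y)+1)$, $(x,y)\in S$.

Fix $(x,y)\in S$ with $r=r_h(x,y)>0$. Let $c=c^h_\varphi(x,y)$ and $\delta>0$. The compact sets
$$C_t=\{p:\ |p-x|\le r+t,\ \ \varphi_y(p)\le c-\delta,\ \ s_h(p,y)\le t\}$$
decrease as $t\downarrow0$. A point in all of them would belong to $N_h(x,y)$, contrary to the definition of $c$. So $C_t$ is empty for small $t$.

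For such $t$, take $p$ with $|p-x|<r+t(2c-2\delta-1)$. If $\varphi_y(p)\le c-\delta$, then $s_h(p,y)>t$ and (11) holds for $k=y$. If $\varphi_y(p)>c-\delta$, then (11) follows from $s_h(p,y)\ge r-|p-x|$. Hence $r_{h_t}(x,y)\ge r+t(2c-2\delta-1)$. ∎

### A.2 Proof of Theorem 1

Given $g$, consider an observer who answers $k$ on the open set $\{r_g(\cdot,k)>0\}$. If $r_g(x,y)>r_h(x,y)$, this observer is right at every point of $N_h(x,y)$. Thus $\operatorname{Rec}(h)\ge P(r_g>r_h)$.

Conversely, let $\varphi$ be continuous. For $\theta\in(0,1)$, define an observer by $\varphi^\theta_1=(1+\varphi_1-\theta)/2$. The inequality $c^h_{\varphi^\theta}>1/2$ is equivalent to $c^h_\varphi>\theta$ on the positive class, and to $c^h_\varphi>1-\theta$ on the negative class. Hence
$$\mathbb E\,c^h_\varphi=\int_0^1P\big(c^h_{\varphi^\theta}>1/2\big)\,d\theta.$$
By Lemma 3 applied to $\varphi^\theta$ and Fatou's lemma, the integrand is at most $\sup_gP(r_g>r_h)$. Lemma 1 concludes the proof. ∎

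### A.3 Proof of Theorems 2 and 5

Let $q$ be arbitrary. Write $u=u_f$, $r^*=r_{h_f}$ and $v=s_h$, and let $D$ be the event in (3). We may assume that $\lambda P(D)<\infty$. Split $S$ into
$$U=\{u>v\},\qquad M=\{u=v\},\qquad W=\{u<v\}.$$
Fix a continuous observer $\varphi$ and put $c=c^{h_f}_\varphi\,\mathbf 1_{\{r^*>0\}}$.

**Step 1 (A competitor for the loss).** Let $h_t$ be the deformation of $h_f$ given by Lemma 3. By Lemma 2, the following functions are admissible:
$$\alpha_t=\operatorname{med}(u-t,s_{h_t},u+t),\qquad\beta_t=\operatorname{med}(u-t,v,u+t),\qquad\rho_t=\operatorname{med}\Big(u,\ v,\ \frac{\alpha_t+\beta_t}2\Big).$$
We claim that
$$\liminf_{t\to0}\frac{\alpha_t-u}t\ge2c-1\quad\text{on }S.\tag{12}$$
Where $r^*=0$, this holds because $\alpha_t\ge u-t$. Where $r^*>0$, we have $s_{h_t}=r_{h_t}$ for small $t$, and (12) follows from Lemma 3 and $u\le r^*$.

Let $\delta_t=(\rho_t-u)/t$. It lies in $[-1,1]$ and vanishes on $M$. At a point of $W$ and for small $t$, we have $\beta_t=u+t$ and $\rho_t=(\alpha_t+\beta_t)/2$. At a point of $U$, the same holds with $\beta_t=u-t$. By (12),
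$$\liminf\delta_t\ge c\ \text{ on }W,\qquad\liminf\delta_t\ge c-1\ \text{ on }U.$$

**Step 2 (Use of optimality).** We have $\rho_t\ge\min(u,v)$. Outside $D$, $v=r_h\ge\min(m,u)$, so $(m-\rho_t)_+\le(m-u)_+$. On $D$, the hinge term grows by at most $t$. Since $u$ is optimal among admissible functions, $\mathbb E\,\delta_t\le\lambda P(D)$. Fatou's lemma gives $\mathbb E[c;W]-\mathbb E[1-c;U]\le\lambda P(D)$, that is,
$$\mathbb E\,c\le P(U)+\mathbb E[c;M]+\lambda P(D).\tag{13}$$

**Step 3 (An observer of $h$).** Let $\psi$ answer $k$ at the points $p$ where $r^*(p,k)>0$. Let $\psi(p)=\varphi(p)$ if there is no such $k$. Take $(x,y)\in S$ with $r_h(x,y)>0$, and $p\in N_h(x,y)$. Then $|p-x|=v(x,y)>0$.

- If $(x,y)\in U$, then $|p-x|<r^*(x,y)$. So $r^*(p,y)>0$ and $\psi_y(p)=1$.
- If $(x,y)\in M$, then $|p-x|\le r^*(x,y)$. Either $r^*(p,y)>0$ and $\psi_y(p)=1$, or $p\in N_{h_f}(x,y)$. In the latter case (9) shows that $r^*(p,k)=0$ for all $k$, so $\psi_y(p)=\varphi_y(p)\ge c(x,y)$.

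This holds for every choice of $p$. Hence
$$\operatorname{Rec}(h)\ge P(U)+\mathbb E[c;M]-\operatorname{err}(h).$$
Since $\operatorname{err}(h)\le P(D)$, inequality (13) yields
$$\mathbb E\,c^{h_f}_\varphi\le\mathbb E\,c+\operatorname{err}(h_f)\le\operatorname{Rec}(h)+\operatorname{err}(h_f)+(1+\lambda)P(D).$$
Taking the supremum over $\varphi$ proves (3), by Lemma 1.

**Step 4 (The last bound of Theorem 5).** Let $\lambda<\infty$ and $\zeta_t=(\alpha_t-u)/t\in[-1,1]$. When $u$ is replaced by $\alpha_t$, the hinge term grows by at most $t(-\zeta_t)_+\le t(1-\zeta_t)/2$. Optimality gives $\mathbb E\zeta_t\le\lambda(1-\mathbb E\zeta_t)/2$, so $\mathbb E\zeta_t\le\lambda/(2+\lambda)$. By (12) and Fatou's lemma, $\mathbb E\,c\le(1+\lambda)/(2+\lambda)$. We conclude with Lemma 1. ∎

### A.4 Proof of Corollary 1, for any number of classes

The constant $m$ is admissible, so the constraint is feasible by Lemma 2. The feasible functions $u_f$ are 1-Lipschitz in $x$, and they are uniformly bounded on $S$ by (8). By the Arzelà-Ascoli theorem, a sequence maximizing $\mathbb E\,u_f$ has an admissible limit point. Lemma 2 then provides a minimizer $f$.

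If $h$ has margin $m$, then $r_h=s_h$ on $S$, and this function is admissible. So $\mathbb E\,r_h\le\mathbb E\,u_f=\mathbb E\,r_{h_f}$. If equality holds, the scores $g_k=s_h(\cdot,k)$ satisfy $u_g\ge s_h$, so $g$ is a minimizer. The classifiers $h_g$ and $h$ have the same radii everywhere, hence the same minimal attacks. Inequality (3), applied to $g$, gives the last claim. ∎

### A.5 Proof of Theorem 3

For $0<m'\le m$, Section A.4 shows that $V(m')$ is the maximum of $\mathbb E\,u_g$ under the constraint $u_g\ge m'$ on $S$. Let $f$ be optimal for $m$, and let $R=\operatorname{Rec}(h_f)=\operatorname{Rec}^*(m)$.

**Step 1 (The derivative).** Let $0<t<m$, and let $g$ be optimal for $m-t$. The functions
$$g_1=\operatorname{med}(f-t,g,f+t),\qquad g_2=\operatorname{med}(g-t,f,g+t)$$
are 1-Lipschitz and sum to $f+g$. On $S$ we have $u_{g_2}\ge\min(u_f,u_g+t)\ge m$, so $\mathbb E\,u_{g_2}\le V(m)$. Therefore
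$$V(m-t)-V(m)\le\mathbb E[u_{g_1}-u_f]=\frac12\int_{-t}^t\mathbb E\,\operatorname{sign}\big(Y(g(X)-s-f(X))\big)\,ds.$$
By (10), every minimal attack on $h_f$ satisfies $|A-X|=Yf(X)$. The observer $\operatorname{sign}(g-s)$ is thus right whenever $Y(g(X)-s)>Yf(X)$, so this event has probability at most $R$. For almost every $s$, equality has probability zero. Hence
$$0\le V(m-t)-V(m)\le t(2R-1).\tag{14}$$

Conversely, the function $\alpha_t$ of Section A.3 is admissible and at least $m-t$. So $V(m-t)\ge\mathbb E\,\alpha_t$. By (12), Fatou's lemma and Lemma 1, the lower limit of $(V(m-t)-V(m))/t$ is at least $2R-1$. Thus $V'_-(m)=1-2R$.

**Step 2 (The plan).** Let $\pi\in\Pi$, and let $u_g\ge m'$ on $S$. Since the marginals of $\pi$ dominate $\mu_\pm$, we have $\mathbb E[u_g-m']\le\int(g(x)-g(z)-2m')\,d\pi$. This gives
$$V(m')\le m'+\int\big(|x-z|-2m'\big)\,d\pi.\tag{15}$$

For $m'<m$, the function $f$ is strictly feasible. Lagrange duality in $C(S)$ [20, §8.6] therefore provides a finite positive measure $\nu$ on $S$ such that
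$$V(m')=\sup_{g\in\mathrm{Lip}_1}\int u_g\,d(P+\nu)-m'\|\nu\|.$$
The supremum is finite and constants may be added to $g$, so $P+\nu$ gives the same mass to both classes. Let $\pi_{m'}\in\Pi$ be an optimal coupling of these two parts. Then $\|\nu\|=2\|\pi_{m'}\|-1$, and Kantorovich-Rubinstein duality shows that $\pi_{m'}$ gives equality in (15).

Applying (15) at $m$ with this plan, we get
$$V(m)\le V(m')-(m-m')\big(2\|\pi_{m'}\|-1\big).$$
By (14), $\|\pi_{m'}\|\le R$. Let $m'\uparrow m$ and take a weak limit point $\pi$. It belongs to $\Pi$ and has mass at most $R$. Since $V(m')\to V(m)$, it gives equality in (15) at $m$. This proves (4).

Finally, if $\pi$ is any optimal plan in (4), then (15) gives $V(m-t)-V(m)\le t(2\|\pi\|-1)$. Step 1 yields $\|\pi\|\ge R$. ∎

### A.6 Proof of Theorem 4

For $g\in\mathrm{Lip}_1$, define the slack $\sigma_g(x,z)=|x-z|-g(x)+g(z)\ge0$. The next lemma is the complementary slackness form of the duality in [3], for a general loss.

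**Lemma 4.** *Let $\ell:\mathbb R\to\mathbb R$ be convex and strictly decreasing. A function $f\in\mathrm{Lip}_1$ minimizes $\mathbb E\,\ell(u_f)$ if and only if there are a weight $w$, with $-w\in\partial\ell(u_f)$ almost surely, and a coupling $\pi$ of $w\mu_+$ and $w\mu_-$, such that $\sigma_f=0$ $\pi$-almost everywhere. In this case, for all $g\in\mathrm{Lip}_1$,*
$$\mathbb E\,\ell(u_g)-\mathbb E\,\ell(u_f)\ge\int\sigma_g\,d\pi.\tag{16}$$

*Proof.* Given $w$ and $\pi$, convexity bounds the left side of (16) from below by $\mathbb E[w(u_f-u_g)]=\int\sigma_g\,d\pi\ge0$.

Conversely, let $f$ be a minimizer. The weights with $-w\in\partial\ell(u_f)$ form a convex, weakly compact subset of $L^2(P)$. The one-sided derivative of the loss at $f$ toward $g$ equals $\max_w\mathbb E[w(u_f-u_g)]$, and it is nonnegative. By the minimax theorem, a single $w$ makes this expectation nonnegative for all $g$. Adding constants to $f$ shows that $w\mu_+$ and $w\mu_-$ have equal mass. Then $f$ is a Kantorovich potential for these measures, and any optimal coupling can serve as $\pi$. ∎

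For the hinge-KR loss, $1\le w\le1+\lambda$.

*Part 1.* By Rademacher's theorem, $f$ is differentiable at both $x$ and $z$ for $\pi$-almost every pair. If $x\ne z$, then $f$ is affine with slope one on the segment from $z$ to $x$. Both gradients then equal $(x-z)/|x-z|$, and $T(x)=T(z)$. This equality is trivial if $x=z$. Hence $T_\#(w\mu_+)=T_\#(w\mu_-)$. It follows that $T_\#\mu_\pm\le(1+\lambda)T_\#\mu_\mp$, which is (6).

*Part 2.* Now $f(x)>0>f(z)$ for $\pi$-almost every pair. The zero $p(x,z)$ of $f$ on the segment lies at distance $f(x)$ from $x$ and $-f(z)$ from $z$. So it belongs to $N_{h_f}(x,1)\cap N_{h_f}(z,-1)$.

Given $(X,Y)$, draw a partner from the corresponding conditional law of $\pi$, and let $A$ be this zero. Both measures $P(A\in\cdot\,,Y=\pm1)$ lie between $p_\#\pi/(1+\lambda)$ and $p_\#\pi$, which gives (6). In the setting of part 1, $p(x,z)=T(x)=T(z)$.

*Part 3.* For $\kappa\ge1$, define a problem made of two blocks. In the first, the positive class has mass $\kappa/(2+2\kappa)$, uniform on $[2m,3m]$, and the negative class has mass $1/(2+2\kappa)$, uniform on $[-m,-m/2]$. The second block is the translate of the first by $20m$, with the labels exchanged.

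Take $\kappa=1+\lambda$ and $f(x)=\min(x,20m-x)$. Put $w=1$ on the long intervals and $w=1+\lambda$ on the short ones, and couple the classes inside each block. Lemma 4 shows that $f$ is a minimizer, and it is error-free. The attack takes the values $0$ and $20m$, where the posterior equals $(1+\lambda)/(2+\lambda)$ and $1/(2+\lambda)$ respectively. ∎

### A.7 Proof of Proposition 1

Take the two-block problem above with $\kappa>1+\lambda$. Its classes are at distance $5m/2$. An error-free classifier takes both labels in each block, so its radii on $S$ are at most $4m$. Every minimal attack then reveals the block, and the recovery rate is at least $\kappa/(1+\kappa)>(1+\lambda)/(2+\lambda)$. By part 2 of Theorem 4, no minimizer is error-free.

For the second claim, let $\Delta$ be the diameter of $S_+\cup S_-$. Balance gives $\mathbb E\,u_f\le\Delta/2$ for all $f$. Some function has $u_f\ge m$ on $S$, hence negative loss. So every minimizer satisfies $\lambda\,\mathbb E(m-u_f)_+\le\Delta/2$. By compactness,
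$$c_0=\inf_{(x,y)\in S}P\big(|X-x|<m/2,\ Y=y\big)>0.$$
If $u_f\le0$ somewhere on $S$, then $\mathbb E(m-u_f)_+\ge mc_0/2$. This is impossible for $\lambda>\Delta/(mc_0)$. ∎

### A.8 Proof of Proposition 2

For a small $\eta\in(0,\min(1,b-a))$, let $I$ be the interval of length $\eta$ that has a fraction $\theta/(1-\theta)$ of its length to the left of $-b$. Let $I'=[2b+a,\,2b+a+\eta]$. The measure $\mu_+$ is uniform on each of them, with mass $(1-\theta)/2$ on $I$ and $\theta/2$ on $I'$. The measure $\mu_-$ is its mirror image.

*Part 1.* Let $f_0$ be the signed distance to $\{-2b,0,2b\}$ that is positive on $(-2b,0)\cup(2b,\infty)$. Then $u_{f_0}\ge a\ge m$ on $S$. Under the minimal attack, each class sends mass $\theta/2$ to each of $\pm2b$, and mass $(1-2\theta)/2$ to $0$. Thus $\operatorname{Rec}(h_{f_0})=1/2$.

Coupling the pieces that are sent to the same point gives a plan on which $\sigma_{f_0}=0$. So $f_0$ maximizes $\mathbb E\,u_f$, and its hinge term vanishes. Every minimizer of $\mathcal L_{\lambda,m}$ with $\lambda>0$ therefore has a zero hinge term, hence margin $m$. Its recovery rate is at most $1/2$ by Theorem 2, and a constant observer achieves $1/2$.

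*Part 2.* Let $f$ minimize $\mathbb E\,\ell(u_f)$, with $w$ and $\pi$ as in Lemma 4. We claim that $\sigma_f>0$ on $I\times(-I)$.

Suppose that $\sigma_f(x,z)=0$ for such a pair. Then $f(x)-f(z)\ge2b-2\eta$, and by symmetry we may assume that $f(x)\ge b-\eta$. The Lipschitz condition gives $u_f\ge b-2\eta$ on $I$ and $u_f\le a+3\eta$ on $-I'$. The subdifferential of $\ell$ is monotone, and it is continuous at $a$ and $b$. So if $\eta$ is small enough, depending only on $\ell,a,b,\theta$, condition (7) yields
$$(w\mu_-)(-I')>(w\mu_+)(I).$$
Hence $\pi$ charges $I'\times(-I')$. Then $f$ has slope $+1$ on an interval containing both $x$ and $z$. Since $x<z$ and $f(x)>f(z)$, this is a contradiction.

Now let $h_f$ be error-free. By (10), a minimal adversarial example shared by $x\in I$ and $z\in-I$ would give $|x-z|\le f(x)-f(z)$, which we have excluded. Consider the observer who answers $1$ exactly on the compact set $\bigcup_{x\in I}N_{h_f}(x,1)$. This observer is right on all the examples of $I\cup(-I)$, which have mass $1-\theta$.

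*Cross-entropy.* Choose $a\ge m$ with $\ell(a)<\theta\,\ell(m+1)/2$, and then $b$ large enough for (7). If $u_f<m$ somewhere on $S$, then $u_f<m+1$ on one of the four intervals. The loss of $f$ is then at least $\theta\,\ell(m+1)/2$, while that of $f_0$ is at most $\ell(a)$. So every minimizer has margin $m$. ∎

### A.9 Proof of Proposition 3

Let $w$ and $\pi$ be given by Lemma 4 for $f$. By (16), $\int\sigma_g\,d\pi\le\varepsilon$.

**Step 1 (A partial coupling).** We construct a measure $\gamma$ on pairs, with marginals at most $\mu_+$ and $\mu_-$, such that $\|\gamma\|\ge1-R$ and $\int\sigma_g\,d\gamma\le\varepsilon$.

In general, take $d\gamma=\min\big(1/w(x,1),\,1/w(z,-1)\big)\,d\pi$, so that $\gamma\le\pi$. The minimum is at least $1/(2+\lambda)$ times the sum of its two arguments, and this sum has $\pi$-integral one. This gives the first value of $R$.

If $h_f$ is error-free, its minimal attack is $T$, and $Q=T_\#\mu_+\wedge T_\#\mu_-$ has mass $1-\operatorname{Rec}(h_f)$. Let
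$$\gamma=\int\mu_+(\cdot\mid T=p)\otimes\mu_-(\cdot\mid T=p)\,dQ(p).$$
Whenever $T(x)=T(z)$, the triangle inequality gives
$$\sigma_g(x,z)\le\sigma_g(x,T(x))+\sigma_g(T(z),z).$$
Equality holds $\pi$-almost everywhere, because $T(x)$ then lies on the segment. Each term on the right is nonnegative and depends on one variable only. The marginals of $\gamma$ are bounded by those of $\pi$, so $\int\sigma_g\,d\gamma\le\varepsilon$.

In both cases we now restrict $\gamma$ to $\{g(x)>0>g(z)\}$. This removes mass at most $\operatorname{err}(h_g)$. If nothing remains, the proposition is trivial. Let $p=p(x,z)$ be the first zero of $g$ on the segment from $x$ to $z$. Let $n_+(x)$ be the nearest point to $x$ in $\{g\le0\}$, and $n_-(z)$ the nearest point to $z$ in $\{g\ge0\}$. Both are almost surely unique. Put
$$e_+=|x-p|-|x-n_+(x)|\ge0,\qquad e_-=|z-p|-|z-n_-(z)|\ge0.$$
Since $|x-n_+(x)|\ge g(x)$ and $|z-n_-(z)|\ge-g(z)$, we have $e_++e_-\le\sigma_g$.

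**Step 2 (Almost nearest points are close to nearest points).** We use the average regularity of a convex function, as in the stability theory of optimal transport [21]. The function
$$\Phi(x)=\max\big\{\langle p',x\rangle-|p'|^2/2:\ g(p')\le0,\ |p'|\le3B\big\}$$
is convex and $3B$-Lipschitz. For $\gamma$-almost every pair, the point $n=n_+(x)$ satisfies $|x-n|\le|x-p|\le2B$, so it attains the maximum at $x$. Testing the maximum at $x+v$ with $n$ and with $p$ gives
$$\langle p-n,v\rangle_+\le\Phi(x+v)-\Phi(x)-\langle n,v\rangle+2Be_+.$$
Take $v=t\xi$, with $\xi$ a standard Gaussian vector, and write $\Phi_s(x)=\mathbb E\,\Phi(x+\sqrt s\,\xi)$. Since $\mathbb E(\xi_1)_+>0.39$,
$$0.39\,t\,|p-n|\le\Phi_{t^2}(x)-\Phi(x)+2Be_+.$$

Let $J_\pm$ be the total variation of the density of $\mu_\pm$. We have $\Phi_{t^2}\ge\Phi$ by convexity. The heat equation and an integration by parts give
$$\int(\Phi_{t^2}-\Phi)\,d\mu_+=\frac12\int_0^{t^2}\!\!\int\operatorname{div}\nabla\Phi_s\,d\mu_+\,ds\le\frac32BJ_+t^2.$$
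We integrate the pointwise bound against $\gamma$ and optimize over $t$:
$$\int|p-n_+(x)|\,d\gamma\le\frac{2\sqrt3}{0.39}\,B\Big(J_+\!\int e_+\,d\gamma\Big)^{1/2}\le9B\Big(J_+\!\int e_+\,d\gamma\Big)^{1/2}.$$
The same bound holds for the negative class. The triangle and Cauchy-Schwarz inequalities then give
$$\int|n_+(x)-n_-(z)|\,d\gamma\le9B\sqrt{J\varepsilon}.$$

**Step 3 (Conclusion).** The marginals of $\gamma$ are at most $\mu_\pm$, so the error probability of the observer satisfies
$$1-\mathbb E\,\varphi_Y(A)\ge\int\big[1-\varphi_1(n_+(x))+\varphi_1(n_-(z))\big]\,d\gamma\ge1-R-\operatorname{err}(h_g)-9KB\sqrt{J\varepsilon}.\qquad∎$$
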